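# Stealing Smoothed Tree Ensembles via Inexact Prediction APIs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree behind a prediction API can be extracted exactly when its confidence values identify its leaves. Tramèr et al., who showed this, named coarser confidence values and ensembles as possible defenses. We determine how many queries the two can force together.

The target is a sum of threshold trees with $M$ leaves in total, over at most $M$ features with at most $M$ values each. The trees are arbitrary. The leaf values are independent and bounded, with densities at most $1/\sigma$, where $\log(1/\sigma)=M^{o(1)}$. The API may make any error up to $\sigma M^{-\alpha}$. The attacker must return a list containing every leaf, and her budget bounds both her queries and the length of the list.

The optimal budget is polynomial for $\alpha>1/2$, is $M^{\Theta(\log M)}$ for $0<\alpha<1/2$, and is at least exponential for $\alpha\le0$. For sufficiently small $\sigma$, the same holds for approximating the model at every input. The quasi-polynomial lower bound hides one tree in the randomness of the others. Its API chooses whether to round each score up or down, so the bound does not cover rounding to nearest. The upper bounds count queries, not time.

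## 1 Introduction

A prediction service reveals something about its model with every answer. For decision trees, the *path-finding* attack of Tramèr, Zhang, Juels, Reiter and Ristenpart [1] turns this leakage into an exact copy. It treats confidence values as leaf identifiers and moves from known leaves to new ones, at polynomial cost. Their discussion of countermeasures reports that rounding weakens the attack. It also suggests, without analysis, that ensembles may allow only coarse approximation.

In this paper we ask how far path-finding can be pushed when both defenses are present. Some assumption on the leaf values is needed, since a tree that is zero except at one input is exponentially hard to extract. Distinct answers are not enough for ensembles. Adding one stump per Boolean feature can make all answers distinct and leave the special input just as hidden. We therefore assume that each leaf value has a little independent randomness, at a scale $\sigma$, and compare the API's error $\eta$ with $\sigma$.

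There turn out to be three regimes.

| Permitted error $\eta=\sigma M^{-\alpha}$ | Optimal budget | Source |
|---|---|---|
| $\alpha>1/2$ | $M^{O(1)}$ | Theorem 4 |
| $0<\alpha<1/2$ | $M^{\Theta(\log M)}$ | Theorems 3 and 5 |
| $\alpha\le 0$ | $2^{\Omega(M)}$ | Section 5 |

**Table 1: Cost of finding all $M$ leaves of a smoothed ensemble**, under the assumptions of Theorem 1.

Polynomial extraction thus becomes possible when the answers resolve the randomness of a leaf to about $\frac12\log_2M$ bits. Below that precision, every leaf value can fluctuate by polynomially more than the API's error and a leaf can still stay hidden.

In summary, we show:

- *A quasi-polynomial lower bound* for every $0<\alpha<1/2$. It holds with Boolean features, against randomized adaptive attackers who know all trees but one.
- *A matching attack* for every $\alpha>0$. No admissible choice of errors can force a budget above $M^{O(\log M)}$.
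- *A polynomial-query attack* for every $\alpha>1/2$, which shows that the exponent $1/2$ is sharp.

Both attacks handle any depth, and errors chosen with full knowledge of the model.

## 2 Background

Inputs lie in $\mathcal X=\{0,\dots,k-1\}^d$, with $k\ge2$. This covers Boolean features and numeric features with $k$ bins. We write $x\le y$ for the coordinatewise order. "Earlier" and "later" refer to the lexicographic order, which extends it. We write $[d]=\{1,\dots,d\}$, and $\log$ is to base 2.

**Forests.** An internal node of a tree sends $x$ left if $x_i<a$ and right otherwise. A $k$-way split is a chain of such tests. We do not treat splits on arbitrary subsets of categories.

We identify a node $v$ with the set of inputs that reach it, assumed nonempty. This set is a box $\{x:\mathrm{lo}(v)\le x\le\mathrm{hi}(v)\}$. A *forest* computes
$$f=\sum_{v}c_v\mathbf 1_v ,$$
where $v$ ranges over the leaves of all its trees, at most $M$ in total. Boosted trees and, after scaling, averaging random forests have this form.

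**Smoothness.** A forest is *$\sigma$-smooth* if its trees are fixed and its leaf values are independent random variables in $[-1,1]$, each with density at most $1/\sigma$. An example is any forest with values in $[-1+\sigma,1-\sigma]$, after uniform noise from $[-\sigma/2,\sigma/2]$ is added to each value.

## 3 Extraction Attacks with Inexact Answers

**Threat model.** Once the leaf values are drawn, an *$\eta$-accurate API* fixes a function $\tilde f$ with $\|\tilde f-f\|_\infty\le\eta$. It answers a query $x$ with $\tilde f(x)$. Its choice may depend on the whole forest. Rounding, floating-point error and bounded output perturbation are all special cases.

The attacker knows $M,d,k,\sigma,\eta$ and has unlimited time. An attack with *budget* $q$ makes at most $q$ adaptive queries. We consider two goals.

- It *locates* the forest if it returns at most $q$ boxes, among which is every leaf.
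- It *copies* the forest if it returns $\hat f$ with $\|\hat f-f\|_\infty<1/4$.

Locating is the analogue of the output of path-finding. It must allow extra boxes, because different forests can compute the same function. Probabilities are over the leaf values and the attacker's coins.

**Theorem 1.** *Fix $\alpha\neq1/2$. Let $\sigma=\sigma(M)\le1/8$ satisfy $\log(1/\sigma)=M^{o(1)}$, and let $\eta=\sigma M^{-\alpha}$. Consider all $\sigma$-smooth forests with at most $M$ leaves and $d,k\le M$, and all $\eta$-accurate APIs. The least budget that suffices to locate each such forest with probability $2/3$ is*
$$M^{O(1)}\ \text{ if }\alpha>\tfrac12,\qquad M^{\Theta(\log M)}\ \text{ if }0<\alpha<\tfrac12,\qquad 2^{\Omega(M)}\ \text{ if }\alpha\le0 .$$
*The constants may depend on $\alpha$. If also $\sigma\le2^{-\log^3M}$, the same bounds hold for copying.*

The extra condition for copying is used only in the upper bounds, through the following lemma. The lower bounds hold for both goals and every $\sigma\le1/8$.

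**Lemma 2.** *Given a list $K$ of boxes containing every leaf, $|K|$ further queries yield $\hat f$ with $\|\hat f-f\|_\infty\le|K|\eta$.*

*Proof.* Let $g_1,\dots,g_w$ be a basis for the span of the indicators of the boxes. Then $w\le|K|$, and $f$ lies in the span. Choose $x_1,\dots,x_w$ to maximize $|\det(g_i(x_j))|$; this is a barycentric spanner [13]. By Cramer's rule there are known functions $a_j$, with $|a_j|\le1$, such that $g(x)=\sum_ja_j(x)g(x_j)$ for every $g$ in the span. Return $\hat f=\sum_j\tilde f(x_j)a_j$. ∎

## 4 Extraction with Confidence Values

### 4.1 Corner-Finding Attacks

The trees of a forest can jointly cut $\mathcal X$ into exponentially many cells, so we cannot visit them all. We look only for the corners of the leaves.

The lower corner of a child differs from that of its parent in at most one coordinate. Moreover, $\mathrm{lo}(v)$ is the earliest point of $v$. An attacker who moves through $\mathcal X$ in lexicographic order therefore meets the random value $c_v$ for the first time at $\mathrm{lo}(v)$, and should be surprised there.

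> **Algorithm 1: The sweep.** The parameters are an integer $r\ge1$ and a *rule* that keeps or drops a point.
>
> 1. Keep the origin.
> 2. Whenever a point $x$ is kept, enqueue every $y\ge x$, $y\ne x$, that differs from $x$ in at most $r$ coordinates.
> 3. While the queue is nonempty, remove its earliest point and *examine* it by applying the rule.
> 4. Return the set $Y$ consisting of the origin and all examined points.

The queue is a set. Points are examined in increasing order, and hence at most once.

We run the sweep twice, the second time with all coordinates reflected, and obtain sets $Y$ and $Y'$. The attack lists all boxes with lower corner in $Y$ and upper corner in $Y'$.

It remains to design a rule that keeps few points and rarely drops a corner, whatever errors the API makes.

### 4.2 A Local Rule for Large Errors

Let $\mathrm{supp}(x)=\{i:x_i>0\}$, and let $e_D$ be the indicator vector of a set $D$. For $A\subseteq\mathrm{supp}(x)$, define the downward difference
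$$\partial_Ag(x)=\sum_{D\subseteq A}(-1)^{|D|}g(x-e_D).$$
Fix an integer $s\ge1$. A set $A\subseteq\mathrm{supp}(x)$ with $|A|\le s$ is a *witness* for $x$ if
$$|\partial_A\tilde f(x-e_D)|\le2^{|A|}\eta\qquad\text{for all }D\subseteq\mathrm{supp}(x)\setminus A\text{ with }|D|\le s .$$
Both $A$ and $D$ may be empty. The *local rule* drops $x$ if and only if it has a witness.

Each possible witness predicts a value for $f(x)$, and there can be about $d^s$ of them. The checks with $D\neq\emptyset$ force all these predictions to agree. A corner is therefore dropped only if its value falls in one short interval.

**Theorem 3.** *For all integers $r,s\ge1$, the local rule gives a deterministic attack with budget $(dk)^{O(r+(s+\log M)M^{1/s})}$. Against any $\eta$-accurate API, it fails to locate a $\sigma$-smooth forest with probability at most $2M(4^{s+1}\eta/\sigma)^r$.*

For $\eta=\sigma M^{-\alpha}$ with $\alpha>0$, take $s=\lfloor\frac\alpha4\log M\rfloor$ and $r=\lceil4/\alpha\rceil$. Then $M^{1/s}=O(1)$, so the budget is $(dk)^{O(\log M)}$. The failure probability is at most $2M(4M^{-\alpha/2})^r=O(1/M)$.

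### 4.3 A Halving Rule for Small Errors

With smaller errors we can predict $f(x)$ from the whole history. Let $\mathcal H$ be the set of forests with at most $M$ leaves whose values are multiples of $\eta/M$ in $[-1,1]$. Some $h^*\in\mathcal H$ is within $\eta$ of $f$ everywhere. Writing the trees in preorder gives $|\mathcal H|\le(dk+2M/\eta+2)^{2M}$. Set
$$n=\lfloor\log|\mathcal H|\rfloor+1,\qquad q_0=n(dk)^r,\qquad b=4\eta\sqrt n,\qquad\lambda=b\ln(4Mq_0),$$
and let $\varphi(u)=1/(1+e^{(\lambda-u)/b})$.

The *halving rule* maintains a set $\mathcal V$, initially $\mathcal H$. To examine $x$, it computes a median $m$ of the values $h(x)$ for $h\in\mathcal V$, and sets $\Delta=\tilde f(x)-m$. It then proceeds as follows.

1. With probability $\varphi(\Delta)$, it keeps $x$ and deletes from $\mathcal V$ every $h$ with $h(x)\le m$.
2. Otherwise, with probability $\varphi(-\Delta)$, it keeps $x$ and deletes every $h$ with $h(x)\ge m$.
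3. Otherwise it drops $x$.

The sweep aborts at once if $\mathcal V$ becomes empty.

The coins protect the attacker from the API. An API could encode $c_v$ in its errors at earlier points, and so steer $m$ toward the value at $\mathrm{lo}(v)$. Randomizing at scale $\eta\sqrt n$ limits this influence. This is the source of the exponent $1/2$ in the upper bound.

**Theorem 4.** *Let $\eta\le1$ and $r\ge1$. The halving rule gives an attack that makes at most $2q_0$ queries and lists at most $q_0^2$ boxes. Against any $\eta$-accurate API, it fails to locate a $\sigma$-smooth forest with probability at most*
$$2/M+2\sqrt{2M(4\lambda/\sigma)^r}.$$

Under the assumptions of Theorem 1, $n=M^{1+o(1)}$ and $\lambda/\sigma=M^{1/2-\alpha+o(1)}$. For $\alpha>1/2$, the constant $r=\lceil2/(\alpha-1/2)\rceil$ gives a polynomial budget and failure probability $o(1)$.

We prove Theorems 3 and 4 in Appendix A. Together with Lemma 2, they give the upper bounds of Theorem 1.

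## 5 Extraction Countermeasures

We now take the side of the API. Features are Boolean, and we identify an input with its support $x\subseteq[d]$.

For $Z\subseteq[d]$, the *secret tree* is the following decision list. It first tests the features outside $Z$ in increasing order, and stops at the first 1. It then tests the features in $Z$ in increasing order, and stops at the first 0. It has $d+1$ leaves, the last of which is the single input $Z$. Every leaf receives independent noise in $[-\sigma,\sigma]$, and the last leaf also receives a spike of height $3/4$.

**Errors as large as the noise.** If $\eta\ge\sigma$, take $d=M-1$ and $Z$ uniform, and let the API answer $\frac34\mathbf 1_{\{Z\}}$. Until $Z$ is queried, the attacker sees only zeros. On those answers her list contains $\{Z\}$ with probability at most $q2^{-d}$. Since $\sigma\le1/8$, a successful copy has its unique maximum at $Z$. She therefore achieves either goal with probability at most $(2q+1)2^{-d}$. This is the last case of Theorem 1.

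**Hiding one tree among many.** If $\eta\ll\sigma$, the API cannot erase the noise of the secret tree, and that noise marks the path to $Z$. Instead, the API attributes the noise to other trees.

We build about $M^{1-\beta}$ public *masking trees*, for a small constant $\beta$. Every leaf of $M^{\Omega(\log M)}$ different secret trees is uniformly close to a linear combination of masking leaves. Both the approximation error and the Euclidean norm of the coefficients are $M^{-1/2+O(\beta)}$. The small error lets the API substitute the combination for the leaf. The small norm makes the substitution statistically invisible.

**Theorem 5.** *Fix $0<\alpha<1/2$. There is $\kappa>0$ such that the following holds for all large $M$, every $\sigma\le1/8$, and $\eta=\sigma M^{-\alpha}$. There is a family of $\sigma$-smooth forests, with at most $M$ leaves over at most $M$ Boolean features, each equipped with an $\eta$-accurate API. On a uniformly random member of the family, every attack with budget $q$ locates or copies the forest with probability at most*
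$$M^{-\alpha}+(2q+1)M^{-\kappa\log M}.$$
*The members differ in only one tree. The APIs can be chosen to return $f(x)$ rounded up or down to a multiple of $\eta$.*

The proof is in Appendix B. Averaging over the family gives a hard member for each attack, which completes Theorem 1.

**Scope of the defense.** The API must know the secret tree in order to choose the direction of rounding. The construction hides a rare behavior of the model. It does not prevent approximation on typical inputs.

## 6 Related Work

The closest work is the path-finding attack [1], from which we take the idea of reaching new leaves by changing one feature at a time. Its analysis covers one tree with unique leaf identifiers. Black et al. [3] prove query bounds for learning box partitions and trees when each answer names the box containing the query. Khouna et al. [2] extract ensembles exactly, using an additional counterfactual oracle. Their worst-case query bound is exponential in the number of features.

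In learning theory, Kushilevitz and Mansour [4] approximate decision trees under the uniform distribution. Beimel et al. [5] learn multiplicity automata, which can represent forests, exactly. They use equivalence queries, which would reveal the rare inputs that our attacker has to find.

Generic or perturbed coefficients have been used to learn sparse polynomials and set functions [6, 7]. Erginbas et al. [8] recover sparse sums of monotone conjunctions from evaluation queries. Growing terms one variable at a time also underlies the staircase property [9]. We know of no earlier superpolynomial lower bound for smoothed forests with errors polynomially smaller than the smoothing scale, nor of matching bounds in this setting.

Several of our tools are borrowed. The halving rule combines Littlestone's algorithm [10] with the median mechanism of Roth and Roughgarden [11]. Its analysis uses stability in the manner of adaptive data analysis [12]. Chebyshev extrapolation for inclusion–exclusion goes back to Linial and Nisan [14]. The scale $M^{-1/2}$ is familiar from the approximate rank of the identity matrix [15]. Adversarial oracle errors have been used to hide structure in convex optimization [16].

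## 7 Conclusion

For ensembles with smoothed leaf values and worst-case bounded errors, path-finding extends at polynomial query cost when the errors are polynomially below $\sigma/\sqrt M$. For errors $\sigma M^{-\alpha}$ with $0<\alpha<1/2$, an API can force quasi-polynomial cost and no more.

We leave open the boundary $\alpha=1/2$, the threshold for rounding to nearest, and whether polynomial *time* suffices for every $\alpha>1/2$. We also do not know whether copying at cost $M^{O(\log M)}$ is possible throughout the middle regime when $\sigma$ is only inverse polynomial.

## A Analysis of the Corner-Finding Algorithms

We analyze the sweep for lower corners. Reflection preserves the class of $\sigma$-smooth forests, so the same analysis applies to upper corners.

### A.1 The Sweep

The *chain* of a leaf $v$ is the sequence $0=z_0,z_1,\dots,z_j=\mathrm{lo}(v)$ of distinct lower corners on the path from the root to $v$. A left step preserves the lower corner, and a right step raises exactly one coordinate. By following left children, we see that each prefix $z_0,\dots,z_i$ is itself the chain of a leaf.

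If $j\ge r$, the last $r$ points of the chain form a *window*. There are at most $M$ windows. A window is *lost* if all its points are examined and dropped.

**Lemma 6.** *If the sweep does not abort and no window is lost, then $Y$ contains the lower corner of every leaf.*

*Proof.* We induct along a chain. The points $z_1,\dots,z_r$, as far as they exist, are enqueued by the origin. For $i>r$, the points $z_{i-r},\dots,z_{i-1}$ form a window, and all are examined by induction. One of them is kept, and it enqueues $z_i$. ∎

For a point $z$, let $\mathcal G_z$ be the collection of values $c_w$ for which $\mathrm{lo}(w)$ is earlier than $z$.

**Lemma 7.** *$\mathcal G_z$ determines $f$ at all points earlier than $z$. If $z$ is the lower corner of a leaf, then given $\mathcal G_z$, the value $f(z)$ has density at most $1/\sigma$.*

*Proof.* A leaf $w$ containing $y$ has $\mathrm{lo}(w)\le y$, which gives the first claim. If $z=\mathrm{lo}(v)$, then $c_v$ is not in $\mathcal G_z$, and $f(z)$ is $c_v$ plus a sum of other leaf values. Independence gives the second claim. ∎

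Finally, at most $(dk)^t$ points differ from a given point in at most $t$ coordinates.

### A.2 The Local Rule (Theorem 3)

**Correctness.** Call a point $z$ *droppable* if it has a witness for some function $\tilde f$ within $\eta$ of $f$. This property depends only on the values $f(y)$ with $y\le z$.

Suppose $A$ is a witness. Let $A'\subseteq\mathrm{supp}(z)$ be any set of size at most $s$, and put $U=A\cup A'$. Then
$$\partial_U\tilde f(z)=\sum_{D\subseteq U\setminus A}(-1)^{|D|}\,\partial_A\tilde f(z-e_D).$$
Hence $|\partial_U\tilde f(z)|\le2^{|U|}\eta$, and so $|\partial_Uf(z)|\le2\cdot4^s\eta$.

Now fix $f$ at all points earlier than $z$. Suppose two values $t,t'$ of $f(z)$ make $z$ droppable, with witnesses $A$ and $A'$. The last bound applies to both with the same $U=A\cup A'$. Since $\partial_Uf(z)$ equals $f(z)$ plus a fixed number, $|t-t'|\le4^{s+1}\eta$.

By Lemma 7, a corner $z$ is therefore droppable with probability at most $4^{s+1}\eta/\sigma$ given $\mathcal G_z$. The droppability of earlier points is determined by $\mathcal G_z$. Conditioning successively, all points of a given window are droppable with probability at most $(4^{s+1}\eta/\sigma)^r$. A union bound over windows and the two sweeps, with Lemma 6, gives the stated failure probability.

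**Complexity.** Let $x\neq0$ be a kept point. Call a leaf *near* if it contains $x-e_D$ for some $D\subseteq\mathrm{supp}(x)$ with $|D|\le2s$. A near leaf $v$ has $\mathrm{lo}(v)\le x$. For such a leaf, each $i\in\mathrm{supp}(x)$ is of exactly one of three kinds:

- *tight*, if $x_i=\mathrm{lo}(v)_i$;
- *slack*, if $\mathrm{lo}(v)_i<x_i\le\mathrm{hi}(v)_i$;
- *outside*, if $x_i>\mathrm{hi}(v)_i$.

Each near leaf has at most $2s$ outside coordinates.

Suppose a set $A\subseteq\mathrm{supp}(x)$ with $|A|\le s$ contains a slack coordinate of every near leaf. Consider $\partial_Af(x-e_D)$, for $D$ as in the definition of a witness. Leaves that are not near vanish at every point involved. For a near leaf, the terms cancel in pairs along its slack coordinate. So this difference is zero, and $A$ is a witness for any admissible $\tilde f$. Since $x$ was kept, no such $A$ exists.

Put $\theta=M^{-1/s}$ and try to build such a set greedily. Start with the family $\mathcal C$ of all near leaves. While some $i\in\mathrm{supp}(x)$ is non-slack for fewer than $\theta|\mathcal C|$ members, add $i$ to $A$ and delete the members for which it is slack.

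After $s$ steps, fewer than $\theta^sM=1$ members would remain. The process must therefore stop earlier, with $\mathcal C\ne\emptyset$. At that point every $i\in\mathrm{supp}(x)$ is non-slack for at least a $\theta$ fraction of $\mathcal C$.

By double counting, at most $4s/\theta$ coordinates are outside for at least a $\theta/2$ fraction of $\mathcal C$. Call them exceptional. Every other coordinate in $\mathrm{supp}(x)$ is tight for at least a $\theta/2$ fraction.

Sample $\ell=\lfloor(2/\theta)\ln d\rfloor+1$ members of $\mathcal C$ independently. Since $d(1-\theta/2)^\ell<1$, some sample contains a tight leaf for every non-exceptional coordinate in $\mathrm{supp}(x)$. All sampled lower corners are at most $x$. Their coordinatewise maximum therefore equals $x$, except possibly on the exceptional coordinates.

Thus $x$ is specified by $\ell$ leaves and at most $4s/\theta$ corrections. The number of kept points other than the origin is at most
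$$M^\ell(dk)^{4s/\theta}\le M\,(dk)^{(4s+2\ln M)M^{1/s}} .$$
Each kept point enqueues at most $(dk)^r$ points, and each examination makes at most $(dk)^{2s}$ queries. The list has at most $|Y||Y'|$ boxes. As $M\le(dk)^{\log M}$, the budget follows. ∎

### A.3 The Halving Rule (Theorem 4)

**Complexity.** Each point kept by the rule at least halves $\mathcal V$, and $|\mathcal H|<2^n$. So the rule keeps at most $n$ points, and an $n$-th would cause an abort. At most $n$ points, including the origin, enqueue others. Hence $|Y|\le q_0$, and each examination makes one query.

**Aborts.** An abort requires the deletion of $h^*$. Since $|\tilde f-h^*|\le2\eta$, a coin whose success would delete $h^*$ succeeds with probability at most
$$\varphi(2\eta)\le e^{(2\eta-\lambda)/b}\le2e^{-\lambda/b}.$$
At most $2q_0$ coins are tossed. The abort probability is thus at most $4q_0e^{-\lambda/b}=1/M$.

**Correctness with exact answers.** Consider a *reference run*, with the same parameters, in which the answers are $f(x)$. Write $P_0$ for its law and $P$ for the law of the real run. Let $E$ be the event that some window is lost.

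Attach independent coins to each point of $\mathcal X$. For a corner $z$, condition on $\mathcal G_z$ and on the coins of all earlier points. In the reference run, this determines all earlier decisions, whether $z$ is examined, and the median used there. By Lemma 7, $\Delta$ has conditional density at most $1/\sigma$.

Given $\Delta$, the point is dropped with probability at most $1-\varphi(|\Delta|)\le\min\{1,e^{(\lambda-|\Delta|)/b}\}$. This function of $\Delta$ has integral $2(\lambda+b)\le4\lambda$. Conditioning successively along each window gives
$$P_0(E)\le M(4\lambda/\sigma)^r .$$

**Correctness with errors.** Fix the leaf values $c$ and the function $\tilde f$. In either run, the sequence of coin outcomes determines the examined points, the medians and the event $E$.

After the same sequence of outcomes, let the next coin succeed with probability $p$ in the real run and $p_0$ in the reference run. The odds of $\varphi(u)$ are $e^{(u-\lambda)/b}$, and the two arguments differ by at most $\eta$. So the odds ratio
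$$\omega=\frac{p_0(1-p)}{p(1-p_0)}$$
satisfies $|\ln\omega|\le\eta/b=1/(4\sqrt n)$. It follows that $(1-\omega)^2\le1/(4n)$.

Put $\rho=1-1/(4n)$. Using $p-p_0=p(1-p_0)(1-\omega)$, we get
$$\rho\,\frac{p^2}{p_0}+\frac{(1-p)^2}{1-p_0}=1+\frac{p^2}{p_0}\Big[(1-p_0)(1-\omega)^2-\frac1{4n}\Big]\le1 .$$

Let $L$ be the likelihood ratio of the outcomes so far, real over reference, and let $J$ be the number of successes so far. The display says that $L^2\rho^J$ is a supermartingale in the reference run. Runs have bounded length and $J\le n$, so at the end
$$\mathbb E_0[L^2\mid c]\le\rho^{-n}\le2 .$$

By Cauchy–Schwarz, $P(E\mid c)\le\sqrt{2P_0(E\mid c)}$. Averaging over $c$ and applying Jensen's inequality gives $P(E)\le\sqrt{2M(4\lambda/\sigma)^r}$. Add the abort probability, double for the two sweeps, and apply Lemma 6. ∎

## B Analysis of the Masking Construction (Theorem 5)

Throughout, $M$ is large in terms of $\alpha$. Put $\beta=(1/2-\alpha)/5$, and define the constant $\tau\in(0,1/2)$ by
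$$\frac{1+\sqrt{2\tau}}{1-\sqrt{2\tau}}=2^{\beta/2}.$$
Set
$$d=\lfloor M^\beta\rfloor,\qquad s=\lceil\log M\rceil,\qquad R=\Big\lfloor\frac{\beta\log M}{\log(2/\tau)}\Big\rfloor,\qquad T=\Big\lfloor\frac M{(s+1)(d+1)}\Big\rfloor-1 .$$
Then $(2/\tau)^R\le M^\beta$ and $T=M^{1-\beta-o(1)}$. Also $\binom dR\ge(d/R)^R\ge M^{\kappa\log M}$ for some $\kappa=\kappa(\alpha)>0$. The family will be indexed by the sets $Z\subseteq[d]$ of size $R$.

**Extrapolation weights.**

**Lemma 8.** *There are $p_0,\dots,p_s\in[\tau,1/2]$ and reals $a_0,\dots,a_s$ such that $\sum_j|a_j|\le M^\beta$ and, for every integer $w\ge0$,*
$$\Big|\sum_ja_jp_j^w-\mathbf 1[w=0]\Big|\le M^{\beta-1}.$$

*Proof.* Let $C$ be the degree-$s$ Chebyshev polynomial, transported affinely to $[\tau,1/2]$. Let $p_0<\dots<p_s$ be the points of that interval where it takes the alternating values $\pm1$. Let $a_j$ be the value at 0 of the $j$-th Lagrange basis polynomial for these points.

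Then $\sum_ja_jF(p_j)=F(0)$ for every polynomial $F$ of degree at most $s$. This proves the estimate, with error zero, for $w\le s$.

The signs of the $a_j$ alternate, because 0 lies to the left of all the points. Hence $\sum_j|a_j|=|C(0)|$. With $y=(1+2\tau)/(1-2\tau)$, the standard formula for Chebyshev polynomials gives
$$|C(0)|\le\big(y+\sqrt{y^2-1}\big)^s=2^{\beta s/2}\le M^\beta .$$
For $w>s$, the sum is at most $M^\beta2^{-s}\le M^{\beta-1}$ in absolute value. ∎

**The masking trees.** For each $j\in\{0,\dots,s\}$, choose sets $S_{j,1},\dots,S_{j,T}\subseteq[d]$ such that
$$\Big|\frac{\#\{t:U\subseteq S_{j,t}\}}T-p_j^{|U|}\Big|\le\sqrt{d/T}\qquad\text{for all }U\subseteq[d].\tag{1}$$
Such sets exist. Include each element in each $S_{j,t}$ independently with probability $p_j$. By Hoeffding's inequality, some instance of (1) fails with probability at most $(s+1)2^d\cdot2e^{-2d}<1$. Fix one good choice for the whole family.

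For each $S=S_{j,t}$, the masking tree is the decision list that tests the features outside $S$ in increasing order and stops at the first 1. Together with one secret tree, these trees have at most $((s+1)T+1)(d+1)\le M$ leaves. For a vector $\zeta$ indexed by the masking leaves, write $G_\zeta=\sum_v\zeta_v\mathbf 1_v$.

For any $S\subseteq[d]$ and $0\le i\le d$, let
$$u_{S,i}(x)=\mathbf 1\big[x\cap[i]\subseteq S\big].$$
When $S=S_{j,t}$, this is the indicator of a node of the corresponding masking tree. It is then the sum of the indicators of the leaves below that node.

**Lemma 9.** *Let $\varepsilon=2M^\beta\tau^{-R}\sqrt{(d+1)/T}$. For every $W\subseteq[d]$ with $|W|\le R$ and every $i$, there is $\zeta$ with $\|G_\zeta-u_{W,i}\|_\infty\le\varepsilon$ and $\|\zeta\|_2\le\varepsilon$.*

*Proof.* Obtain $\zeta$ by expanding the following sum into leaves:
$$G_\zeta=\sum_{j}\frac{a_j}{Tp_j^{|W|}}\sum_{t:\,W\subseteq S_{j,t}}u_{S_{j,t},i}.$$
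The part of $\zeta$ belonging to $j$ has at most $(d+1)T$ entries, each at most $|a_j|\tau^{-R}/T$ in absolute value. The triangle inequality gives $\|\zeta\|_2\le\varepsilon/2$.

Fix $x$, and put $U=W\cup(x\cap[i])$ and $w=|U|-|W|$. The inner sum at $x$ counts the $t$ with $U\subseteq S_{j,t}$. By (1), $G_\zeta(x)$ is within $\varepsilon/2$ of $\sum_ja_jp_j^w$. By Lemma 8, that sum is within $M^{\beta-1}\le\varepsilon/2$ of $\mathbf 1[w=0]=u_{W,i}(x)$. ∎

**Absorbing the secret tree.** Let $|Z|=R$. Consider the nodes on the path from the root of the secret tree to its last leaf. The indicator of each is either some $u_{Z,i}$ or, for some $A\subseteq Z$,
$$\mathbf 1[A\subseteq x\subseteq Z]=\sum_{D\subseteq A}(-1)^{|D|}u_{Z\setminus D,\,d}(x).$$
Every other leaf is the difference of two consecutive nodes on this path. So each leaf indicator is a signed sum of at most $2^{R+1}$ functions covered by Lemma 9.

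Let $N=\sum_v\xi_v\mathbf 1_v$, where $v$ ranges over the $d+1$ secret leaves and $|\xi_v|\le\sigma$. By linearity there is a vector $\zeta=\zeta(Z,\xi)$ with
$$\max\{\|G_\zeta-N\|_\infty,\ \|\zeta\|_2\}\le\sigma(d+1)2^{R+1}\varepsilon\le\sigma M^{4\beta-1/2+o(1)}\le\eta/4 .\tag{2}$$
The last step uses $4\beta-1/2=-\alpha-\beta$.

**The forest and its API.** Let $\psi(t)=\sigma^{-1}\cos^2(\pi t/2\sigma)$ on $[-\sigma,\sigma]$, and zero elsewhere. This is a density bounded by $1/\sigma$. Draw the masking values $\mu$ and the secret noise $\xi$ with independent coordinates from $\psi$. Define
$$f=G_\mu+N+\tfrac34\mathbf 1_{\{Z\}},\qquad\tilde f=G_{\mu+\zeta}+\tfrac34\mathbf 1_{\{Z\}} .$$
The forest is $\sigma$-smooth, and (2) gives $\|\tilde f-f\|_\infty\le\eta/4$.

Rounding $\tilde f(x)$ to the nearest multiple of $\eta$ gives a number within $3\eta/4$ of $f(x)$. That number is $f(x)$ rounded up or down. An attacker can do this rounding herself, so it suffices to prove the bound for $\tilde f$.

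**Indistinguishability.** The function $\sqrt\psi$ is absolutely continuous, and its derivative has $L^2$ norm $\pi/(2\sigma)$. Hence
$$\big\|\sqrt{\psi}-\sqrt{\psi(\cdot-a)}\big\|_2\le\frac{\pi|a|}{2\sigma}.$$
Squared Hellinger distance is subadditive over independent coordinates. Total variation distance is at most the $L^2$ distance between the square roots of the densities. So, given $(Z,\xi)$, the laws of $\mu+\zeta$ and $\mu$ are within total variation distance
$$\frac{\pi\|\zeta\|_2}{2\sigma}\le M^{-\alpha}.$$

Take $Z$ uniform among the sets of size $R$. By a maximal coupling for each $(Z,\xi)$, there is a vector $\mu'$, independent of $Z$, that equals $\mu+\zeta$ except with probability $M^{-\alpha}$.

Run the attack, with the same coins, on the oracle $G_{\mu'}$. The queries, the list and the output $\hat f$ of this run are independent of $Z$. If $\mu'=\mu+\zeta$ and this run never queries $Z$, it coincides with the real run. In that case:

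- Locating requires the box $\{Z\}$ to be on the list.
- Copying requires $\hat f-G_{\mu'}$ to be within $1/4+\eta/4<3/8$ of $\frac34\mathbf 1_{\{Z\}}$ everywhere. Then $Z$ is the unique maximizer of $\hat f-G_{\mu'}$.

The queries, the list and the maximizer name at most $2q+1$ candidates for $Z$, all chosen independently of it. The attack therefore succeeds with probability at most
$$M^{-\alpha}+\frac{2q+1}{\binom dR}\le M^{-\alpha}+(2q+1)M^{-\kappa\log M}.\qquad∎$$
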